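# The Cost of Nonnegative Dual Variables in Canonical Duality: a Threshold for Sensor Network Localization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical saddle point formulation of sensor network localization has a matrix constraint, which Latorre replaced by nonnegativity of the dual variables. We determine how many positions the simplified problem still identifies. Take $N$ uniform sensors in $[0,1]^d$, anchors at the corners, and radio range $\rho\le1/\log N$. If $N\rho^{d+1}$ is below a constant, then with high probability no position is identified. If it is above a larger constant, the number of unidentified positions has order $\rho^{-(d+1)}\log^{d-2}(N\rho^{d+1})$. In three dimensions the threshold is therefore $N^{-1/4}$. The main tool is a maximum principle for vector fields that are monotone only at short range on a random set.

**Keywords:** Canonical duality · Sensor network localization · Second-order cone relaxation · Random geometric graphs

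## 1 Introduction

We study the saddle point problem

$$
\min_x\max_{\sigma\ge0}\ \Xi(x,\sigma)=\sum_{\{p,q\}}\Big[\sigma_{pq}\big(|x_p-x_q|^2-|p-q|^2\big)-\tfrac12\sigma_{pq}^2\Big].\tag{1}
$$

Here $p,q\in\mathbb R^d$ are the true positions of sensors and anchors. The sum runs over the *edges*, the pairs at distance at most $\rho$. The unknown $x_p$ estimates $p$, and $x_p=p$ is imposed at the anchors.

The function $\Xi$ is the total complementarity function of least squares sensor network localization [2]. Canonical duality restricts $\sigma$ to the cone on which the Hessian $G(\sigma)=\nabla^2_{xx}\Xi$ is positive semidefinite. Latorre [1] replaced this cone by the nonnegative orthant, which is much cheaper to handle and still contains the dual solution $\sigma=0$. He tested the resulting method on random sensors in the square and the cube, with anchors at the corners.

The true configuration remains a saddle point after this replacement, but new saddle points may appear. Call a point $p$ *located* if $x_p=p$ at every saddle point of (1). We ask how many sensors are located in the random model of [1]. With $\lambda=N\rho^{d+1}$ and $\rho\le1/\log N$, we prove that in every dimension $d\ge2$, with probability tending to one:

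- no sensor is located if $\lambda$ is below a constant;
- the number of unlocated sensors has order $\rho^{-(d+1)}\log^{d-2}\lambda$ if $\lambda$ is above a larger constant.

Both statements are sharp up to constant factors. In comparison, semidefinite relaxations recover every sensor at ranges of order $(\log N/N)^{1/d}$ [5, 6].

The saddle points of (1) solve the convex relaxation of Doherty, Pister and El Ghaoui [7] and Tseng [8]. The closest earlier work is Tseng's deterministic analysis, which relates uniquely positioned sensors to tight edges and convex hulls. In rigidity theory the corresponding structures are spider webs [9]. Their destruction by random holes is studied in [10, 11, 12]. To our knowledge, no threshold for this relaxation has been established in dimension three or higher.

Several ingredients of our proof are borrowed. Lemma 2 uses the classical relation between power diagrams and spider webs [13]. Lemma 3 uses the path construction of Lipschitz percolation [14], with a count in the manner of greedy lattice animals [15]. Theorem 2 imitates Hartogs' continuity principle. The parabolic scaling also governs random convex chains [16] and convex hull peeling [17], and the logarithm arises as in the volume of the wet part of a polytope [18].

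Section 2 describes the saddle points of (1). Section 3 proves the maximum principle and deduces that the vertices of a polytope locate the sensors well inside it. Section 4 proves the main result, Theorem 4, and Section 5 concludes.

*Notation.* Constants $c,C>0$ may change from line to line. They depend only on $d$ and on sets fixed in the statement at hand. Balls $B(x,r)$ are closed. A set $X$ is *$s$-dense in $E$* if each point of $E$ is within distance $s$ of $X$. A *field* on a finite set $X$ is a map $v:X\to\mathbb R^d$, and $\|v\|_E=\max_{p\in X\cap E}|v_p|$. The field is *$\rho$-monotone* if

$$
\langle v_p-v_q,p-q\rangle\ge0\qquad\text{whenever }|p-q|\le\rho .
$$

Under an affine change of coordinates $p=Tp'+b$ we always replace $v$ by $T^{\mathsf T}v$. This preserves the inner products above.

## 2 Brief Review on the Simplified Saddle Point Problem

The facts in this section are essentially known [8, 9]. We prove them in the form we need.

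**Theorem 1.** *The saddle points of (1) are the pairs $(x,0)$ with $x$ in the convex set*

$$
\mathcal F=\{x:\ |x_p-x_q|\le|p-q|\text{ on every edge}\}.
$$

*Proof.* We have $\max_{\sigma\ge0}\Xi=\frac12\sum(|x_p-x_q|^2-|p-q|^2)_+^2$. This function has minimum zero, attained exactly on $\mathcal F$. For $x\in\mathcal F$ the unique maximizer is $\sigma=0$. Since $\Xi(\cdot,0)=0$, each such pair is a saddle point. ∎

**Lemma 1.**

*(a) There is a $\rho$-monotone field $v$ that vanishes at all located points and satisfies $\langle v_p-v_q,p-q\rangle>0$ on every edge with an unlocated end.*

*(b) Every located sensor lies in the convex hull of its located neighbours, anchors included.*

*Proof.* Call an edge tight if its constraint is active throughout $\mathcal F$. By strict convexity, a tight edge has $x_p-x_q=p-q$ throughout $\mathcal F$. By averaging, there is $x\in\mathcal F$ at which all other edges are slack.

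A connected component of tight edges with no anchor could be contracted slightly from $x$, contradicting tightness. Hence both ends of every tight edge are located. The field $v_p=p-x_p$ satisfies $2\langle v_p-v_q,p-q\rangle\ge|v_p-v_q|^2$ on every edge, strictly on the slack ones. This proves (a).

If (b) failed at $p$, a small displacement of $x_p$ would shorten all edges to located neighbours. The other edges at $p$ would stay slack, so $p$ would not be located. ∎

**Remark.** At a saddle point, the multiplier of $\sigma_{pq}\ge0$ is $|p-q|^2-|x_p-x_q|^2$. The algorithm of [1] also asks these multipliers to vanish, which restores the nonconvex distance equations. Our results concern what the convex–concave problem (1) determines, and make no claim about the iterates of that algorithm. For a connected network, keeping the constraint $G(\sigma)\succeq0$ leads instead, by conic duality, to the semidefinite relaxation of [3, 4].

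## 3 A Maximum Principle for Monotone Fields

By Lemma 1(a), we can locate a sensor by showing that monotonicity holds with equality on one of its edges. We do this by extending monotonicity from short to long distances, with an error that can be absorbed.

### 3.1 Monotonicity at Long Distances

**Lemma 2.** *There are $c_0,C>0$ with the following property. Let $v$ be $\rho$-monotone on $X$, let $p,q\in X$ have distance $\ell>\rho$, and let $0<\tau\le1$. If $X$ is $c_0\tau\rho$-dense in the closed $\tau\ell$-neighbourhood $E$ of the segment $[p,q]$, then*

$$
\langle v_p-v_q,p-q\rangle\ge-C\tau\ell\log(2\ell/\rho)\,\|v\|_E .
$$

*Proof.* Normalize so that $p=0$, $q=e_1$, $\rho<1$ and $\|v\|_E=1$. Write points as $(z,\tau w)$ and use $(z,w)$ as coordinates. The field becomes $\tilde v=(v^1,\tau v^\perp)$ and is still $\rho$-monotone. The set $X$ is now $c_0\rho$-dense in $\{0<z<1,\ |w|\le1\}$. Let $X'$ be its part in this cylinder.

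Put $m=z(1-z)$, $\omega=w/m$ and

$$
\phi(z,w)=\frac{|w|^2}{2m}+z\log z+(1-z)\log(1-z).
$$

Then

$$
\nabla\phi=\Big(\log\frac z{1-z}-\tfrac12m'|\omega|^2,\ \omega\Big),\qquad
D^2\phi[\dot z,\dot w]=\frac{|\dot w-m'\omega\dot z|^2+\dot z^2}{m}+|\omega|^2\dot z^2 .
$$

Thus $\phi$ is convex, and its Hessian is comparable to $I/m$ where $|\omega|\le3$.

Let $\Lambda=\log(10/\rho)$ and $Z=[-\Lambda,\Lambda]\times\{|\omega|\le1\}$. Each $\zeta\in Z$ equals $\nabla\phi(x_\zeta)$ at a point $x_\zeta=(z,w)$ with $|w|\le m$ and $\min(z,1-z)\ge\rho/40$. On the bottom face of $Z$ we have $z\le\rho/6$, and on the top face $1-z\le\rho/6$.

The Hessian bound holds on $B(x_\zeta,m/2)$. So, if $c_0$ is small, every minimizer of $\phi(x)-\langle\zeta,x\rangle$ over $x\in X'$ is within $\rho/200$ of $x_\zeta$.

Partition $Z$ into convex cells according to the minimizer, and set $V=\tilde v_x$ on the cell of $x$. If the cells of $x$ and $x'$ share a facet, then $|x-x'|\le\rho$, and the normal pointing into the second cell is a positive multiple of $x'-x$. The normal component of $V$ therefore jumps upwards across every facet. Applying the divergence theorem to each cell shows that the outward flux of $V$ through $\partial Z$ is nonnegative.

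A minimizer $x=(z,w)$ for the bottom face is a neighbour of $p$ and has $|w|\le2z$. Monotonicity gives $v_x^1\ge v_p^1-4\tau$. Likewise $v_x^1\le v_q^1+4\tau$ on the top face. The lateral flux is at most $C\Lambda\tau$. Hence $v_q^1-v_p^1\ge-C\Lambda\tau$. ∎

### 3.2 Key Estimate and Extension to Convex Hulls

Let $\Pi$ be a Poisson process of intensity $N$ on a fixed bounded convex domain. An assertion about $X$ and $\rho$ holds *overwhelmingly* if there are $\lambda_0,c>0$ with the following property. For large $N$, with probability at least $1-\exp(-N^c)$, the assertion is true for all finite $X\supset\Pi$ in the domain and all $\rho$ with $N\rho^{d+1}\ge\lambda_0$.

This notion is preserved by fixed affine maps and finite intersections. A $\rho$-monotone field is also monotone for any smaller range, so in proofs we may take $N\rho^{d+1}=\lambda_0$.

In the next lemma we write $x=(u,y)$ with $y\in\mathbb R$ and $u=(z,w)\in\mathbb R\times\mathbb R^{d-2}$.

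**Lemma 3.** *There are $R,C$ such that, on the domain $B(0,R)$, overwhelmingly every $\rho$-monotone field satisfies $\|v\|_{B(0,1/4)}\le C\|v\|_H$, where*

$$
H=\{x\in B(0,R):\ y\ge-1-z^2,\ \max(|z|,y)\ge1\}.
$$

*Proof.* Extend $\Pi$ to $\mathbb R^d$ and put $\Psi_0=1+y+z^2-|w|^2$. We first deform the surface $\Psi_0=0$ to avoid the gaps in $\Pi$, and then prove a weighted maximum principle above it. The constants are chosen in the order $R,\eta,\beta,\delta,\lambda_0$.

*Step 1: the surface.* In the coordinates $(u/\rho,\Psi_0/(\eta\rho^2))$, the process $\Pi$ has intensity $\eta\lambda_0$. Call the unit lattice cubes *sites*, and index them by $(i,j)\in\mathbb Z^{d-1}\times\mathbb Z$.

For $k=1,2,4,\dots$ up to $\rho^{-3}$, partition space into dyadic cubes of side $k$, called *$k$-blocks*. Divide each block into *$k$-cells* with horizontal sides $\delta k^{-1/(4d)}$ and vertical side $\delta k^{1/2-1/(4d)}$, both rounded down to powers of two. A cell has volume at least $(\delta/2)^dk^{1/4}$.

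A block is *bad* if one of its cells misses $\Pi$. For each $k$ these events are independent. Their probability is at most $\exp(-\Gamma k^{1/4})$, where $\Gamma$ can be made arbitrarily large by increasing $\lambda_0$. A block is *forbidden* if it, or one of the next two $k$-blocks above it, is bad. A site is forbidden if it lies in a forbidden block of some size.

On the sites with $|i|_\infty\le2R/\rho$ and $j\ge0$, allow two kinds of move:

- from any site $(i,j)$ to $(i',j-1)$ with $|i'-i|_\infty\le1$;
- from a forbidden site to any site at $\ell^\infty$-distance one.

Let $J=\lceil1/\rho\rceil$. We claim that height $J$ cannot be reached from height $0$, except with probability $\exp(-N^c)$.

Consider a shortest path that reaches it, of length $n\ge J$. At least half its moves start at forbidden sites, since all other moves descend. By minimality, the path has at most $k$ sites in any forbidden $k$-block. Fix $c_1$ with $c_1\sum_kk^{-1/4}<1/2$, the sum being over powers of two. Then for some $k$ the path meets at least $c_1nk^{-5/4}$ forbidden $k$-blocks.

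The probability that some forbidden block with $k>\sqrt J$ contains one of our sites of height at most $J$ is bounded by $J^C\exp(-\Gamma J^{1/8})$. For $k\le\sqrt J$, record the block of every $k$-th site of the path. There are at most $J^Ce^{Cn/k}$ records, and each confines the path to $Cn/k$ blocks. Among these blocks and the two above each, at least $c_1nk^{-5/4}/3$ must be bad. For large $\Gamma$, the total probability is at most

$$
J^C\exp\big((C-c_1\Gamma/3)\,n/k\big)\le J^Ce^{-n/k}.
$$

Summing over $n\ge J$ and $k\le\sqrt J$ proves the claim.

Let $F(i)<J$ be the greatest reachable height in column $i$. The site $(i,F(i))$ is not forbidden, and $|F(i)-F(i')|\le1$ when $|i-i'|_\infty\le1$. Take a smooth $\chi\ge0$, supported in $(-1,1)^{d-1}$, whose integer translates sum to one. Set

$$
g(u)=\eta\rho^2\sum_iF(i)\chi(u/\rho-i),\qquad \Psi=\Psi_0-g .
$$

For small $\eta$ and large $N$, on $|u|\le R$ we have $0\le g\le1/10$, $|\nabla g|\le\rho$ and $\|D^2g\|\le1$.

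In column $i$ we also have $|g-\eta\rho^2F(i)|\le\eta\rho^2$. A point of this column with $k\le\Psi/(\eta\rho^2)<2k$ therefore lies in the $k$-block of $(i,F(i))$ or in one of the next two. Thus, in $B(0,R)$,

$$
k\le\frac{\Psi(x)}{\eta\rho^2}<2k\quad\Longrightarrow\quad\text{the $k$-cell containing $x$ meets }\Pi.\tag{2}
$$

*Step 2: local charts.* Put $t_0=2\eta\rho^2$. For a point $p$ with $t=\Psi(p)\ge t_0$, define

$$
T_p(u',y')=p+\big(\sqrt t\,u',\ ty'-\sqrt t\,\langle\nabla_u\Psi(p),u'\rangle\big),\qquad
|\xi|_p=|DT_p^{\mathsf T}\xi| .
$$

Suppose $p\in X$ lies in the bounded set $\mathcal D=\{|z|<1,\ y<1,\ \Psi\ge t_0\}$. Then $t<3$ and $\|DT_p\|\le C_1\sqrt t$, with $C_1$ depending only on $d$. Choose $R$ so that $T_p(B(0,6))\subset B(0,R)$ for all such $p$.

In the chart $T_p$ the field is $\rho'$-monotone, where $\rho'=\rho/(C_1\sqrt t)$. Fix $\eta$ so small that $\rho'\ge5$ whenever $t\le2t_0$. From now on constants may depend on $\eta$. In particular $\rho'\le C$. Taylor's formula gives

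$$
\Psi(T_px')/t\ge1+y'+\tfrac12z'^2-\tfrac32|w'|^2.\tag{3}
$$

Let $E=\{x'\in B(0,5):\Psi(T_px')\ge t/2\}$. For a point of $T_pE$, the scale $k$ in (2) is comparable to $\rho'^{-2}$. Across its $k$-cell, both $u'$ and $\Psi/t$ vary by at most $C\delta k^{-1/2-1/(4d)}$. Moreover, $\Psi/t-y'$ is a uniformly Lipschitz function of $u'$ on $|u'|\le6$. So, in the chart,

$$
X\text{ is }C\delta\rho'^{\,1+1/(2d)}\text{-dense in }E.\tag{4}
$$

For $q\in T_pE$ we have $|\nabla_u\Psi(q)-\nabla_u\Psi(p)|\le C\sqrt t$ and $t\le2\Psi(q)$. Consequently $|\xi|_p\le C|\xi|_q$ for every vector $\xi$.

*Step 3: the maximum principle.* In the coordinates $(z',w',y')$, consider the points $(\pm3,0,-1/4)$, $(0,0,4)$ and $(0,\pm e_i,4)$, $1\le i\le d-2$. The origin is interior to their convex hull. By (3), $\Psi/t\ge3$ at each of them, and $\Psi/t\ge3/4$ on the segments joining them to the origin.

For small $\delta$, (4) provides nearby points $q_i$ of $X$ with $\Psi(q_i)\ge2t$. Their chart coordinates $q_i'$ satisfy $|\xi|\le C\max_i\langle\xi,q_i'\rangle$ for every $\xi$.

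If $|q_i'|\le\rho'$, the pair $p,q_i$ satisfies monotonicity exactly. This is always the case when $t\le2t_0$. Otherwise apply Lemma 2 in the chart, with $\tau=C\delta\rho'^{\,1/(2d)}$. The required neighbourhood of the segment lies in $E$, and $\tau\log(10/\rho')\le C\delta$. We obtain

$$
|v_p|_p\le A\max_{\Psi(q)\ge2t}|v_q|_q+A\delta\max_{\Psi(q)\ge\max(t/2,\,t_0)}|v_q|_q,\tag{5}
$$

where $q$ ranges over $X$ and $A$ does not depend on $\delta$.

Choose $\beta$ with $A2^{-\beta}\le1/3$, and then $\delta$ with $A\delta2^\beta\le1/3$. Let $M$ be the maximum of $\Psi(p)^\beta|v_p|_p$ over the points of $X$ with $\Psi\ge t_0$. By (5), this quantity is at most $2M/3$ on $\mathcal D$. So either $M=0$ or the maximum is attained in $H$. In both cases $M\le C\|v\|_H$. Finally $\Psi>1/2$ on $B(0,1/4)$, so $\|v\|_{B(0,1/4)}\le CM$. ∎

**Theorem 2.** *Let $U$ be bounded, open and connected, let $K\subset\operatorname{conv}U$ be compact, and put $\alpha=1/(4d(d+1))$. There is $C$ such that, on the domain $\operatorname{conv}U$, overwhelmingly every $\rho$-monotone field satisfies $\|v\|_K\le C\|v\|_U$ and*

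$$
\langle v_p-v_q,p-q\rangle\ge-N^{-\alpha}\|v\|_U\qquad(p,q\in X\cap K).\tag{6}
$$

*Proof.* Let $\hat U$ be the set of points of $\operatorname{conv}U$ having a neighbourhood $B$ on which a bound $\|v\|_B\le C_B\|v\|_U$ holds overwhelmingly. This set is open and contains $U$. Each of its compact subsets obeys such a bound.

Suppose two sides of a nondegenerate triangle lie in $\hat U$. Choose affine coordinates in which the triangle lies in $\{w=0\}$ and these sides join $(z,y)=(0,1)$ to $(\pm1,0)$. Assume that a point of the triangle with $y>0$ is outside $\hat U$. For small $\varepsilon>0$, the maximum of $y+\varepsilon z^2$ over the part of the triangle outside $\hat U$ is attained at a relatively interior point $x_0$.

After another affine change, $x_0=0$ and $\hat U$ contains all points near $0$ with $w=0$ and $y>-3z^2$. The projection of $H$ to the $(z,y)$-plane is a compact subset of $\{y>-3z^2\}$. Hence, for $\varepsilon_2\ll\varepsilon_1\ll1$, the map

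$$
(z,w,y)\mapsto(\varepsilon_1z,\varepsilon_2w,\varepsilon_1^2y)
$$

sends $H$ into $\hat U$ and $B(0,R)$ into $\operatorname{conv}U$. Lemma 3 gives $x_0\in\hat U$, a contradiction.

Prolonging the two sides slightly shows that the whole original triangle lies in $\hat U$. By induction along polygonal paths, every component of $\hat U$ is convex. Thus $\hat U=\operatorname{conv}U$, which proves the first assertion.

For (6), apply that assertion to a compact neighbourhood $K'\subset\operatorname{conv}U$ of $\operatorname{conv}K$. Overwhelmingly $\Pi$ is $s$-dense in $K'$ for $s=N^{-1/(d+1)-2\alpha}$, because $Ns^d=N^{1/(2d+2)}$. Lemma 2, with range $N^{-1/(d+1)}$ and $\tau=N^{-2\alpha}/c_0$, bounds the error by $CN^{-2\alpha}(\log N)\|v\|_U$. ∎

### 3.3 Localization from the Vertices of a Polytope

Theorem 2 needs information on an open set, whereas an anchor is a single point. We approach each anchor through a sequence of narrowing cones.

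**Theorem 3.** *Let $\Delta$ be a $d$-dimensional convex polytope and $K$ a compact subset of its interior. On the domain $\Delta$, the following holds overwhelmingly. Let $v$ be $\rho$-monotone on $X$ together with the vertices of $\Delta$, and suppose it vanishes at the vertices. Then every $p\in X\cap K$ has a neighbour $q\ne p$ with $\langle v_p-v_q,p-q\rangle=0$.*

By Lemma 1(a), it follows that if the vertices are located points of a network, then so are all its sensors in $K$.

*Proof.* Put the origin at the mean of the vertices. Call a $\rho$-monotone field *admissible* if $\langle v_a,a\rangle=0$ at each vertex $a$. Let $L$ be a large constant and $W=(1-L^{-2})\Delta$, so that $K\subset\operatorname{int}W$. We identify a skew-symmetric matrix $\Omega$ with the field $p\mapsto\Omega p$. We shall show that overwhelmingly every admissible $v$ has such an $\Omega$ with

$$
\|v-\Omega\|_W\le\tfrac12\|v\|_W.\tag{7}
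$$

Subtracting $\Omega$ preserves admissibility and all the products $\langle v_p-v_q,p-q\rangle$. Iterating (7) shows that these products vanish for $p,q\in X\cap W$. The theorem follows, since $\Pi$ is overwhelmingly $\rho/10$-dense in $W$.

Below, only constants written $C_L$ depend on $L$. The terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $X$ and $v$.

*Step 1: cones at a vertex.* Fix a vertex $a$. Choose affine coordinates $(z,w)\in\mathbb R\times\mathbb R^{d-1}$ in which $a=(0,0)$, the mean of the vertices is $(2,0)$, and $\{0<z\le2,\ |w|\le z\}\subset\operatorname{int}\Delta$. The field has components $(v^z,v^w)$, with $v^z=-\frac12\langle v,a\rangle$. Put $\kappa=10d$ and

$$
U_j=\{\tfrac12L^{-j-1}<z<2L^{-j},\ |w|<\kappa^{-j}z\}.
$$

For large $L$ we have $U_0\subset(1-c/L)\Delta\subset W$.

*Chart $j$* has coordinates $(L^jz,(\kappa L)^jw)$ and turns $U_{j+i}$ into $U_i$. Up to a positive factor, the field in this chart is $v^{(j)}=(v^z,\kappa^{-j}v^w)$.

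Let $J$ be the least integer for which $\{0\le z\le2L^{-J},\ |w|\le z\}$ has Euclidean diameter at most $\rho$. Then $L^J\le C_LN^{1/(d+1)}$. In chart $j\le J$, the intensity $N_j$ is comparable to $NL^{-jd}\kappa^{-j(d-1)}$, and the field is monotone at range $\rho_j=cL^j\rho$. For large $L$ and $N$,

$$
N_j\rho_j^{d+1}\ge c\lambda_0,\qquad N_j\ge N^{1/(2d+2)}.
$$

Let $f_i^\pm=(1,\pm e_i/2)\in U_0$ and $b=(L^{-3},0)\in U_2$. If $|\omega|\le2/\kappa$, every vector $\xi$ satisfies

$$
|\xi|\le C\max\Big\{-\langle\xi,(1,\omega)\rangle,\ \max_{i,\pm}\langle\xi,f_i^\pm\rangle\Big\}.\tag{8}
$$

This remains true under small perturbations of the $f_i^\pm$.

For $x\in\overline{U_1}$, the vector $x-b$ is a multiple of some $(1,\omega)$ with $|\omega|\le3/(2\kappa)$, by a factor at least $1/(4L^2)$. In particular $\overline{U_1}$ lies in the convex hull of $b$ and the $f_i^\pm$.

In each chart $j<J$, apply Theorem 2 to $U_0\cup U_1\cup U_2$. For the compact set take $\overline{U_1}$ together with small balls around $b$ and the $f_i^\pm$. These sets do not depend on $j$, and there are $O(\log N)$ charts, so the conclusions hold overwhelmingly in all charts at once.

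Put $\varepsilon=N^{-\alpha/(2d+2)}$. We may also assume that in every chart $j\le J$ there are points of $X$ within $\varepsilon$ of $b$ and of each $f_i^\pm$. For $j<J$, call the point near $b$ by the name $b_j$. Set $b_J=a$.

*Step 2: transporting the anchor condition.* Let

$$
M_j=\|v^{(j)}\|_{U_j},\qquad M=\max\{M_0,\dots,M_{J+1},|v^{(J)}_a|\}.
$$

In chart $j<J$, monotonicity holds on the chosen compact set with error at most $C\varepsilon M$. In chart $J$ it holds exactly among all the points concerned, including $a$.

In chart $j$, the vector $b_{j-1}-b_j$ has first coordinate at least $1/(2L^2)$, and its other coordinates are at most $C_L\varepsilon$ in size. Hence $v^z_{b_{j-1}}\ge v^z_{b_j}-C_L\varepsilon M$. Since $v_a^z=0$,

$$
v^z_{b_j}\ge-C_LJ\varepsilon M\qquad(0\le j\le J).\tag{9}
$$

We now use (8) twice in chart $j$. First we bound the field at $b_j$, using (9) and monotonicity with the points near $f_i^\pm$. Then we bound it at each point of $U_{j+1}$, using monotonicity with $b_j$ and with the same points. The result is

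$$
\max\{|v^{(j)}_{b_j}|,\ M_{j+1}\}\le AM_j+C_LJ\varepsilon M\qquad(0\le j\le J),
$$

where $A\ge2$ depends only on $d$. Thus $M\le A^{J+1}(M_0+C_LJ\varepsilon M)$.

Because $A$ and $\alpha$ do not depend on $L$, we can fix $L$ so large that $JA^J\varepsilon\to0$. Then $M\le2A^{J+1}M_0$ for large $N$. Normalizing $\|v\|_W=1$, we conclude that

$$
J\varepsilon M=o(1),\qquad |v_{b_0}|\le C,\qquad\langle v_{b_0},a\rangle\le o(1).\tag{10}
$$

*Step 3: combining the vertices.* Write $b^a$ for the point $b_0$ belonging to $a$. In the original coordinates, $b^a=\theta a+o(1)$ with $\theta=1-L^{-3}/2$.

Apply Theorem 2 to the union of $\operatorname{int}W$ and the sets $U_0,U_1,U_2$ of all the vertices. This union is connected, and its convex hull contains $\theta\Delta$, which has $W$ in its interior. By (10), monotonicity holds with error $o(1)$ among the points $b^a$ and the points of $X\cap W$.

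Since the vertices sum to zero, (10) also gives

$$
\sum_{a,a'}\langle v_{b^a}-v_{b^{a'}},a-a'\rangle=2n_\Delta\sum_a\langle v_{b^a},a\rangle\le o(1),
$$

where $n_\Delta$ is the number of vertices. Each term on the left is at least $-o(1)$, so each is $o(1)$.

A complete graph on an affinely spanning set is infinitesimally rigid. Hence $v_{b^a}=\Omega b^a+\xi+o(1)$ for a bounded skew-symmetric $\Omega$ and a vector $\xi$. By (10), $\langle\xi,a\rangle\le o(1)$ for every vertex, so $\xi=o(1)$.

For $p\in X\cap W$ we now have $\langle v_p-\Omega p,\,b^a-p\rangle\le o(1)$ for all $a$. The convex hull of the vectors $b^a-p$ contains a fixed ball about the origin. Therefore $\|v-\Omega\|_W=o(1)$, which proves (7). ∎

## 4 The Threshold for the Sensor Network Localization Problem

From now on there are $N$ independent uniform sensors in $[0,1]^d$, the anchors are the $2^d$ corners, and $\lambda=N\rho^{d+1}$. We first show that thin boxes along an edge of the cube contain no located sensor.

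**Lemma 4.** *There are $\lambda_-,c>0$ with the following property for all sufficiently small $\rho$. If $b\in(0,1]^{d-1}$ and $\lambda\prod_ib_i\le\lambda_-$, then the box $[2/5,3/5]\times\prod_i[0,b_i]$ contains a located sensor with probability at most $e^{-c/\rho}$.*

*Proof.* Write points as $(z,y)$, after dividing the last $d-1$ coordinates by the $b_i$. The sensors have mean density $N'=N\prod_ib_i\le\lambda_-\rho^{-(d+1)}$. Put $D=25d$. For $(s,\gamma)\in Z=[2/5,3/5]\times[1,2]^{d-1}$, minimize

$$
\Phi_{s,\gamma}(z,y)=D(z-s)^2+\langle\gamma,y\rangle
$$

over all located points.

Suppose the box contains a located sensor. Then the minimum is at most $3d$, whereas each anchor has value at least $4d$. So every minimizer is a sensor in $[0,1]\times[0,3d]^{d-1}$.

*The minimizer changes often.* Almost surely no sensor lies in the convex hull of $d$ other points. By Lemma 1(b), a minimizer $p$ is therefore interior to the convex hull of its located neighbours. One of them, $q$, satisfies $\langle\nabla\Phi_{s,\gamma}(p),q-p\rangle<0$. With $h=z_q-z_p$, this gives

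$$
\Phi_{s+h/2,\gamma}(q)-\Phi_{s+h/2,\gamma}(p)=\Phi_{s,\gamma}(q)-\Phi_{s,\gamma}(p)-Dh^2<0 .
$$

Since $|h|\le\rho$, for fixed $\gamma$ no point is a minimizer on an $s$-interval longer than $\rho$.

Put $m=\lfloor1/(10\rho)\rfloor$. For almost every $\gamma$, increasing $s$ thus produces successive minimizers $p_0,\dots,p_m$. Their $z$-coordinates increase, and they replace one another at times $s_1<\dots<s_m$.

*The minimizer travels a bounded distance.* The function $Ds^2-\min\Phi_{s,\gamma}$ is convex and piecewise affine on $Z$. Its gradient is $(2Dz,-y)$, evaluated at the minimizer, and is bounded. By the divergence theorem, the sum over its facets of the area times the size of the gradient jump is at most $C$.

The set of $\gamma$ whose $s$-line crosses a given facet has measure at most the area of that facet. So, for a set of $\gamma$ of measure at least $1/2$,

$$
\sum_{j=1}^m|p_j-p_{j-1}|\le C_2,\tag{11}
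$$

where $C_2$ depends only on $d$.

*Such sequences are rare.* Fix $\gamma$. Count all sequences of sensors in $[0,1]\times[0,3d]^{d-1}$ that have increasing $z$-coordinates, satisfy (11), and have increasing times $s_j\in[0,1]$, where $s_j$ is defined by

$$
\langle\gamma,y_j-y_{j-1}\rangle=D(z_j-z_{j-1})(2s_j-z_j-z_{j-1}).
$$

Let $u_j\in\mathbb R^{d-1}$ be $p_j-p_{j-1}$ with its last coordinate removed. Given $p_{j-1}$, the pair $(u_j,s_j)$ determines $p_j$, with Jacobian at most $2D|u_j|$.

By (11), the product of these Jacobians is at most $(C/m)^m$. The vectors $u_j$ range over a set of volume at most $(C/m)^{(d-1)m}$, and the ordered times over a set of volume $1/m!$. The expected number of sequences is therefore at most

$$
CN'\Big(\frac{CN'}{m^{d+1}}\Big)^m\le CN'(C\lambda_-)^m .
$$

By Fubini's theorem, the probability in the lemma is at most twice this bound. It remains to take $\lambda_-$ small. ∎

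**Theorem 4.** *For each $d\ge2$ there are positive constants $\lambda_-,\lambda_+,c,C$ with the following property. Let $\rho=\rho(N)\le1/\log N$ and $\lambda=N\rho^{d+1}$. With probability tending to one as $N\to\infty$:*

*(a) if $\lambda\le\lambda_-$, no sensor is located;*

*(b) if $\lambda\ge\lambda_+$, the number $\mathcal U$ of unlocated sensors satisfies*

$$
c\,\rho^{-(d+1)}\log^{d-2}\lambda\ \le\ \mathcal U\ \le\ C\,\rho^{-(d+1)}\log^{d-2}\lambda .
$$

*Proof.* *Part (a).* Take a connected component of the graph of located sensors, together with the anchors adjacent to it. By Lemma 1(b), the extreme points of its convex hull are anchors, so there are at least two of them. A path between two corners contains a sensor with some coordinate in $[2/5,3/5]$. Lemma 4, with $b=(1,\dots,1)$ and applied to each coordinate, excludes this.

*Lower bound in (b).* Let $n=\lceil\log_2(\lambda/\lambda_-)\rceil$. Consider the vectors $b_i=2^{-k_i}$ with integers $k_i\ge0$ of sum $n$. Their number is $\binom{n+d-2}{d-2}$, which has order $\log^{d-2}\lambda$. Since $n\le C/\rho$, Lemma 4 applies to all of them simultaneously with probability tending to one.

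The boxes $[2/5,3/5]\times\prod_i(b_i/2,b_i]$ are disjoint, and each has volume at least $c/\lambda$. Binomial concentration gives the lower bound.

*Upper bound in (b).* Put

$$
\mu_i(x)=\min(x_i,1-x_i,1/5),\qquad V(x)=\prod_i\mu_i(x),\qquad r(x)=\max_i\mu_i(x).
$$

For a large constant $C_*$, let

$$
S=\{x\in(0,1)^d:\ V(x)/r(x)\ge C_*/\lambda,\ \ NV(x)\ge1/\rho\}.
$$

We show that all sensors in $S$ are located. Note that $V/r$ is the product of the $d-1$ smallest $\mu_i$. Both conditions defining $S$ are therefore preserved when the $\mu_i$ increase.

We can couple the sample so that, with probability tending to one, it contains two independent Poisson processes $\Pi_1,\Pi_2$ of intensity $N/3$. Theorem 3, applied to the cube, locates all sensors in $[1/5,4/5]^d$.

Write $\mathbf 1=(1,\dots,1)$. Fix a simplex $\Delta$ that contains $\mathbf 1$ in its interior, with one vertex at $0$ and the others within $1/20$ of $\frac32\mathbf 1$. For a small constant $\eta$, partition $(0,1/2]^d$ into boxes

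$$
\prod_i\big(\bar x_i/(1+\eta),\ \bar x_i\big],\qquad\bar x_i=\tfrac12(1+\eta)^{-k_i},\quad k_i\ge0 .
$$

Treat the other corners by symmetry. At most $C\log^dN\le C\rho^{-d}$ boxes meet $S$.

Take a box containing a point $x\in S$, and divide the $i$-th coordinate by $\bar x_i$. In the new coordinates each Poisson process has intensity $N'\ge NV(x)/3\ge1/(3\rho)$. All pairs within distance $\rho'=\rho/(3r(x))$ are edges, and $N'\rho'^{\,d+1}\ge cC_*$.

Choose a point of $\Pi_1$ within $\eta$ of each nonzero vertex of $\Delta$. Together with the corner, these points span a simplex. If $\eta$ is small, the linear map from this simplex to $\Delta$ is close to the identity and sends the box into a fixed compact subset of $\operatorname{int}\Delta$.

Condition on $\Pi_1$ and apply Theorem 3 to $\Pi_2$, with $C_*$ large. Except with probability $C\exp(-c\rho^{-c})$, the chosen points exist and have this property: if they are located, then every sensor in the box is located. A union bound gives the property for all boxes that meet $S$.

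Suppose now that $S$ contains an unlocated sensor, and choose one, $p$, with $V(p)$ maximal. By symmetry we may assume $p\in(0,1/2]^d$. Some coordinate of $p$ is less than $1/5$.

Each chosen point $q$ for the box of $p$ satisfies $1.4\,p_i\le q_i\le0.8$ for all $i$. Hence $\mu_i(q)\ge\mu_i(p)$ for all $i$, with at least one strict inequality. So $q\in S$ and $V(q)>V(p)$, which means that $q$ is located. Then $p$ is located too, a contradiction.

It remains to count the sensors outside $S$. For $0<\varepsilon\le1/2$, the set where a product of $k$ distinct $\mu_i$ is below $\varepsilon$ has volume at most $C\varepsilon\log^{k-1}(1/\varepsilon)$. Take $\lambda_+\ge2C_*$. The expected number of sensors outside $S$ is then at most

$$
C\frac N\lambda\log^{d-2}\lambda+\frac C\rho\log^{d-1}N\le C\rho^{-(d+1)}\log^{d-2}\lambda ,
$$

where we used $\log N\le1/\rho$. Binomial concentration completes the proof. ∎

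**Corollary.** *For any sequence of ranges $\rho(N)$, the fraction of located sensors tends to one in probability if and only if $N\rho^{d+1}\to\infty$.*

*Proof.* The set of located sensors increases with $\rho$. If $\lambda\to\infty$, apply the upper bound in Theorem 4(b) at the range $\min(\rho,1/\log N)$. If $\lambda$ is bounded along a subsequence, increase $\rho$ until $\lambda$ is a constant at least $\lambda_+$, and apply the lower bound. ∎

## 5 Conclusions

Replacing the matrix constraint by $\sigma\ge0$ raises the range needed to locate most sensors from about $N^{-1/d}$ to $N^{-1/(d+1)}$. At the new threshold a typical sensor has of order $N^{1/(d+1)}$ neighbours, where logarithmically many suffice for semidefinite relaxations. Above the threshold a boundary layer remains undetermined. In the plane it contains of order $\rho^{-3}$ sensors. In three dimensions it contains of order $\rho^{-4}\log(N\rho^4)$, and the logarithm comes from the edges of the cube.

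We have not shown that the threshold occurs at a single value of $N\rho^{d+1}$, nor identified the leading constant in Theorem 4(b). That theorem also does not cover noisy distances, or the fixed ranges used in the experiments of [1].
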